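# Keyword Spotting With and Without Filler Models: Exact ROC Exponents for Random Keywords and Weak Local Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a keyword can be detected from local posterior probabilities, and how much is lost when non-keyword speech is not modeled. We assume that all phones are drawn independently from a finite inventory, that each phone is one hidden Markov model (HMM) state with self-loop probability $q=1-p$, and that the local posteriors are a small bounded perturbation of the priors, with $\chi^2$-information $\kappa$ per frame. Errors are averaged over the keyword. As $\kappa\to0$, on segments much longer than $\kappa^{-2}$ frames, we determine the best possible false alarm and miss exponents. In units of $\kappa^2/(pq)$ per frame, they are $\alpha^3/12$ and $(1-\alpha)^2(1+2\alpha)/24$, for $0<\alpha<1$. With unknown endpoints among $N$ phones, where $\log N\gg\log(1/\kappa)$, the shortest detectable keyword has asymptotically $12p^2q\,\kappa^{-2}\log N$ phones. We also obtain the exact exponents of the length-normalized forward score used without a filler model. The proofs show that the forward score splits asymptotically into the filler score and an independent solution of the stochastic heat equation.

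## 1 Introduction

This paper is concerned with the limits of *keyword spotting (KWS)* when the position of the keyword and the durations of its phones are unknown. The classical approach compares the keyword HMM with a filler model, such as an ergodic phone loop [17]. Silaghi and Bourlard [20] (see also [19]) use instead a length-normalized score built from local posteriors, which amounts to a constant filler score per frame. They report Receiver Operating Characteristics (ROC) on randomly selected keywords. Such experiments raise two questions: what is the best ROC that any detector can reach, and what is the filler model worth?

The closest rigorous work is that of Arias-Castro, Candès, Helgason and Zeitouni [3]. In a trellis of *independent* Gaussian scores, they show that a random walk of length $n$ with known start becomes detectable at a signal amplitude of order $n^{-1/4}$. Worst-case paths are studied in [3, 4], and recovery of the walk in [13]. With independent scores, the forward recursion is a directed polymer, whose weak-noise limit is the stochastic heat equation [2].

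A speech trellis is different. The score of a state at a frame is a function of one phone and one acoustic vector, so the whole trellis depends on only $O(n)$ independent variables. Moreover, the competitor of the keyword is other speech, with the same phones and the same durations. Hwa and Lässig [8] argued heuristically that sequence alignment nevertheless behaves as a directed polymer. The same difficulty arises for channels with synchronization errors [6], where expansions are known when such errors are rare [12], and where the polymer viewpoint has given positive rates [11]. We know of no earlier exact result for weak evidence.

For independent phones, one state per phone, and posteriors tending to the priors, this paper gives:

1. The optimal ROC exponents, and the shortest keyword that can be spotted in a long utterance.
2. The ROC exponents of the normalized forward score without a filler model. Its loss depends on a single explicit parameter.
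3. The scaling limit of the dependent trellis, from which these results are derived.

The constants come from the moments of the stochastic heat equation, computed by Das and Tsai [5]. The passage to long keywords follows the coarse-graining strategy used for independent scores in [16]. The limit is identified by matching second moments, an idea familiar from small subgraph conditioning [10] and multiplicative chaos [18].

## 2 Scoring without a filler model

Let $\mathcal A$ be a finite set of phones with priors $\pi(a)>0$, and let $f$ be the law of an acoustic vector. Phone $a$ emits according to $(1+\mu h(a,x))f(dx)$, where

$$|h|\le1,\qquad \sum_a\pi(a)h(a,x)=0,\qquad \int h(a,x)f(dx)=0,$$

and $h$ is not almost everywhere zero. The local posterior is thus $P(a|x)=\pi(a)(1+\mu h(a,x))$. We let $\mu\to0$, which is the "very noisy" regime of information theory [7].

Let $w=(w_z)_{z\in\mathbb Z}$ be independent phones of law $\pi$. The keyword is $w_0,w_1,\dots$, and state $z$ emits as phone $w_z$. The state sequence $S_t$ advances by one with probability $p\in(0,1)$ and stays with probability $q=1-p$. The objects $\mathcal A,\pi,f,h,p$ are fixed, and all logarithms are natural. The *forward scores* are

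$$Z(s,z;t,z')=\mathbb E_S\Big[\mathbf 1_{S_t=z'}\prod_{i=s+1}^t\frac{P(w_{S_i}|x_i)}{\pi(w_{S_i})}\ \Big|\ S_s=z\Big],\qquad Z_n=\sum_{z'}Z(0,0;n,z').$$

The *filler-free detector* accepts $x_1,\dots,x_n$ when $-\frac1n\log Z_n$ is at most a constant $\varepsilon$. This is the decision rule of [20] for a given segment, with posteriors divided by priors and with the best path replaced by the sum over paths.

Put $c(a,a')=\int h(a,x)h(a',x)f(dx)$ and

$$c_1=\sum_a\pi(a)c(a,a),\qquad c_2=\sum_{a,a'}\pi(a)\pi(a')c(a,a')^2 .$$

The results depend on the following quantities:

$$\kappa=\mu^2c_1,\qquad d=\frac{c_1^2}{c_2},\qquad \theta=\frac{q^3}{(1+q)d},\qquad \tau=\frac{pq}{\kappa^2},\qquad \ell=\frac{pq}{\kappa}. \tag{1}$$

Here $\kappa$ is the $\chi^2$-information between a phone and one frame. The number $d\in[1,|\mathcal A|-1]$ is the effective rank of $c$, and counts the independent contrasts between phones. The units of time and of state index are $\tau$ and $\ell$, and we write $T_n=n/\tau$. Note that

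$$n\,\mu^4c_2\,\frac{q^2}{1-q^2}=\theta T_n. \tag{2}$$

## 3 Scoring with a filler model

Non-keyword speech is produced by the same HMM from an independent string of phones. Equivalently, it comes from the phone loop that keeps its phone with probability $q$ and otherwise redraws it from $\pi$. Its forward score is $F_n=\mathbb E_wZ_n$.

Let $\mathbb P$, with expectation $\mathbb E$, be the reference law under which the $x_t$ are independent of law $f$ and independent of $w$. The joint law of $(w,x_1,\dots,x_n)$ is

$$\mathbb P_1=Z_n\cdot\mathbb P\quad\text{(keyword)},\qquad \mathbb P_0=F_n\cdot\mathbb P\quad\text{(other speech)}.$$

A detector knows $w$ and the model. Its false alarm and miss probabilities $P_{\rm fa}$ and $P_{\rm miss}$ are computed under $\mathbb P_0$ and $\mathbb P_1$, and are therefore averaged over the keyword. By the Neyman–Pearson lemma, the *filler-based detector*, which thresholds $Z_n/F_n$, has the best possible ROC.

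## 4 The limits of KWS

All proofs are given in the Appendix.

### 4.1 ROC exponents

Let $\lambda(\alpha)=(\alpha^3-\alpha)/24$. For $\vartheta\ge0$ and $-\frac1{24}<y<\frac1{12}$, define

$$A_\vartheta(y)=\max_{0\le\alpha\le1}\Big[\alpha y-\lambda(\alpha)-\frac{\vartheta\alpha^2}2\Big],\qquad 
M_\vartheta(y)=\max_{0\le\alpha\le1}\Big[(\alpha-1)y-\lambda(\alpha)-\frac{\vartheta(1-\alpha)^2}2\Big].$$

Both maxima are positive and are attained inside $(0,1)$.

**Theorem 1.** *Let $\mu\to0$ and $T_n\to\infty$, at arbitrary rates, and fix $y\in(-\frac1{24},\frac1{12})$.*

*(a) The optimal detector, which accepts when $\log(Z_n/F_n)\ge yT_n$, has*

$$P_{\rm fa}=e^{-(A_0(y)+o(1))T_n},\qquad P_{\rm miss}=e^{-(M_0(y)+o(1))T_n}.$$

*Writing $y=(3\alpha^2-1)/24$ with $0<\alpha<1$, these exponents are*

$$A_0=\frac{\alpha^3}{12},\qquad M_0=\frac{(1-\alpha)^2(1+2\alpha)}{24}. \tag{3}$$

*(b) The filler-free detector, which accepts when $\log Z_n\ge(y+\theta/2)T_n$, has exponents $A_\theta(y)$ and $M_\theta(y)$.*

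The curve (3) does not depend on the phone inventory or on the emission laws. Since $\theta>0$, removing the filler model strictly lowers both exponents. If we only ask that misses become rare, we may let $y\uparrow\frac1{12}$. The optimal false alarm exponent then tends to $\frac1{12}$, and the filler-free one to $\frac\eta{12}$, where

$$\eta=\max_{0\le\alpha\le1}\Big[\frac{3\alpha-\alpha^3}2-6\theta\alpha^2\Big]=\frac{\alpha_*(3+\alpha_*^2)}4,\qquad \alpha_*=\sqrt{1+16\theta^2}-4\theta. \tag{4}$$

Taking $\alpha=1$ in (4) gives $\eta\ge1-6\theta\ge1-3/d$.

### 4.2 Unknown begin and endpoints

Consider an utterance produced by the HMM from $N$ independent phones of law $\pi$. If the keyword is present, $L$ consecutive phones at an unknown position are replaced by $w_0,\dots,w_{L-1}$. The *risk* of a detector is its false alarm probability plus its largest miss probability over the positions. Put

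$$L^*=\frac{12\,p^2q}{\kappa^2}\log N .$$

**Theorem 2.** *Let $\mu\to0$ and $\log N/\log(1/\mu)\to\infty$, and let $L=\lceil\rho L^*\rceil$ with $\rho>0$ fixed.*

*(a) If $\rho>1$, a sliding filler-based detector has risk tending to $0$.*

*(b) If $\rho>1/\eta$, a sliding filler-free detector has risk tending to $0$.*

*(c) If $\rho<1$, every detector has risk at least $1-o(1)$.*

### 4.3 Joint moments of the two scores

Both theorems follow from one formula.

**Theorem 3.** *Fix $\alpha\in(0,2)$ and $\beta\in\mathbb R$. If $\mu\to0$ and $T_n\to\infty$, then*

$$\frac1{T_n}\log\mathbb E\big[Z_n^\alpha F_n^\beta\big]\longrightarrow\lambda(\alpha)+\frac\theta2(\alpha+\beta)(\alpha+\beta-1).$$

**Corollary 1.** *In the same limit, the mutual information under $\mathbb P_1$ satisfies*

$$\frac1nI(w;x_1,\dots,x_n)=(1+o(1))\frac{\kappa^2}{12pq}.$$

This is the information rate of a very noisy duplication channel with independent inputs. A single frame carries about $\kappa/2$ nats on its own phone, so unknown durations make the usable information quadratic in the local evidence.

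## 5 The scaling limit of the trellis

### 5.1 General description

Let $\xi$ be space-time white noise, and let $g_t$ be the centered Gaussian density of variance $t$. Let $\mathcal Z_T(u,v)$ be the solution at $(T,v)$ of $\partial_t\mathcal Z=\frac12\partial_v^2\mathcal Z+\xi\mathcal Z$, started from a unit mass at $u$. Its logarithm solves the Kardar–Parisi–Zhang equation. Put $W_T(u,v)=\mathcal Z_T(u,v)/g_T(v-u)$. We use four known facts.

**(S1)** [1, 2] $W_T(u,v)$ is the sum over $k\ge0$ of the $k$-fold Wiener integrals of $\sigma_k$, where $\sigma_k$ is the joint density, at $k$ ordered times, of the Brownian bridge $B$ from $(0,u)$ to $(T,v)$. Hence $\mathbb EW_T^2=\sum_k\|\sigma_k\|_2^2$, and for smooth compactly supported $\varphi$,

$$\mathbb E\big[W_T(u,v)\,e^{\xi(\varphi)-\|\varphi\|_2^2/2}\big]=\mathbb E\exp\int_0^T\varphi(s,B_s)\,ds.$$

**(S2)** [1] The kernels $\mathcal Z$ are positive and continuous, satisfy the Chapman–Kolmogorov equation, and are independent on disjoint time intervals. The law of the field $W_T$ is invariant under time shifts, under separate translations of $u$ and $v$, and under their exchange.

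**(S3)** [1, 15] $\mathbb E\,W_1(0,0)^r<\infty$ for every real $r$.

**(S4)** [5] For every $\alpha>0$, $T^{-1}\log\mathbb E\,W_T(0,0)^\alpha\to\lambda(\alpha)$ as $T\to\infty$.

In Sections 5.1 and 5.2, $T>0$ is fixed, $\mu\to0$ and $n/\tau\to T$. Let $m=\lfloor\ell\rfloor$, and let $z^*$ be any integer with $|z^*-pn|\le1$. For $j\in\mathbb Z$, the forward scores between two windows of $m$ states define the kernel

$$K_j(u,v)=m\,Z\big(0,\lfloor mu\rfloor;\,n,\,z^*+jm+\lfloor mv\rfloor\big),\qquad u,v\in[0,1). \tag{5}$$

We regard it as an element of $\mathcal H=L^2([0,1)^2)$. Let $G$ be Gaussian with mean $-\theta T/2$ and variance $\theta T$, independent of $\xi$, and put $\mathcal K_j(u,v)=e^G\mathcal Z_T(u,j+v)$.

**Theorem 4.** *For fixed $T$ and $j$, and every bounded continuous $\Psi:\mathcal H\times\mathbb R\to\mathbb R$,*

$$\mathbb E\big[\Psi(K_j,\log F_n)\mid w\big]\longrightarrow\mathbb E\,\Psi(\mathcal K_j,G)\quad\text{in probability}.$$

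The factor $e^G$ records that neighboring frames tend to come from the same phone, which is equally true of keywords and of other speech. Division by the filler score removes exactly this factor.

### 5.2 Convergence proof

Put $\Delta=\lceil\log^2n\rceil$, $\hat c(x,x')=\sum_a\pi(a)h(a,x)h(a,x')$, and

$$U=\sum_{t=1}^nU_t,\qquad U_t=\mu^2\sum_iq^i\,\hat c(x_{t-i},x_t).$$

Here and in Lemma 2, the lag $i$ runs from $1$ to $\min(\Delta,t-1)$.

**Lemma 1.** *For small $\mu$:*

*(a) If a segment of any length is cut into $k$ blocks, its filler score is within a factor $2^k$ of the product of their filler scores.*

*(b) $F_t/F_{t-1}=1+O(\mu^2)$ uniformly, and $\mathbb EF_n^\beta=O(1)$ for every real $\beta$.*

*(c) $\log F_n-U\to-\theta T/2$ in $\mathbb P$-probability.*

A *bridge* is the path $S$ conditioned on the two endpoints in (5). For two independent paths $S,S'$, let $\Lambda$ be the number of frames with $S_t=S'_t$.

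**Lemma 2.** *Fix $u,v,j$.*

*(a) For two bridges, or two unconditioned paths from a common state, $\mathbb Ee^{C\mu^2\Lambda}=O(1)$ for every $C$. For bridges, $\mathbb Ee^{\kappa\Lambda}\to\mathbb EW_T(0,0)^2$.*

*(b) With probability tending to one, two bridges are* typical*: neither spends more than $\Delta$ frames in a state, $\Lambda\le n^{2/3}$, and both*

$$\sum_{t,i}q^i\,\mathbf 1_{S_{t-i}=S_t}\qquad\text{and}\qquad\sum_{t,i}\mathbf 1_{S_{t-i}=S_t,\ S'_{t-i}=S'_t}$$

*are within $n^{2/3}$ of $nq^2/(1-q^2)$.*

For $\varphi\in C_c^\infty((0,T)\times\mathbb R)$, define

$$\xi_\mu(\varphi)=\frac\mu\ell\sum_{t,z}\varphi\Big(\frac t\tau,\frac{z-pt}\ell\Big)h(w_z,x_t).$$

Given $\varphi_1,\dots,\varphi_r$, put

$$\Xi_\mu=(\xi_\mu(\varphi_1),\dots,\xi_\mu(\varphi_r),U),\qquad \Xi=(\xi(\varphi_1),\dots,\xi(\varphi_r),G+\theta T/2).$$

**Lemma 3.** *(a) Under $\mathbb P$, the law of $\Xi_\mu$ given $w$ converges weakly, in probability, to that of $\Xi$.*

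*(b) For fixed $u,v,j$ and bounded continuous $\Phi$, $\ \mathbb E[K_j(u,v)\Phi(\Xi_\mu)]\to\mathbb E[\mathcal K_j(u,v)\Phi(\Xi)]$.*

**Lemma 4.** *(a) $\big\|\mathbb E[K_j(u,v)^2\mid w]\big\|_{L^2(\mathbb P)}\le Ce^{-j^2/C}$, uniformly in $u,v,j$ and small $\mu$.*

*(b) For fixed $u,v,j$, $\ \mathbb EK_j(u,v)^2\to\mathbb E\,\mathcal K_j(u,v)^2$.*

Lemma 3 identifies the part of the score that is explained by the Gaussian statistics. Lemma 4 shows that no variance remains for anything else.

### 5.3 Extension to long keywords

A long segment is scored by composing kernels of the form (5). Their norms bound the composition from above. For the lower bound we use the quantile

$$\Gamma(K)=\sup\{s\ge0:\ \mathrm{Leb}\{K>s\}>0.99\},\qquad\sup\emptyset=0.$$

**Lemma 5.** *For $\alpha>0$, as $T\to\infty$ through the integers,*

$$\limsup\frac1T\log\mathbb E\|W_T\|_{\mathcal H}^\alpha\ \le\ \lambda(\alpha)\ \le\ \liminf\frac1T\log\mathbb E\,\Gamma(W_T)^\alpha .$$

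## 6 Numerical values

The equal error point of (3) is $\alpha=1/\sqrt3$, with exponent $1/(36\sqrt3)$. For phones lasting 8 frames on average ($q=7/8$), formula (4) gives the following limiting efficiencies.

| Effective number of contrasts $d$ | 1 | 10 | 30 |
|---|---|---|---|
| Filler-free efficiency $\eta$ | 0.24 | 0.81 | 0.93 |

## 7 Conclusions

For random keywords, one-state phones and weak local posteriors, we have determined the optimal ROC exponents and the shortest detectable keyword. In this regime a filler model always improves on the normalized forward score. The gain is large when the posteriors express few contrasts between phones, and it vanishes as their effective number grows.

The limits of Theorems 1(a) and 2(c) apply to every detector, including the best-path and doubly normalized scores of [20]. We have not computed the exponents of those two scores, nor treated a fixed value of $\kappa$ or dependent phone strings.

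## Appendix

Constants may depend on the model and on the parameters held fixed, but never on $\mu$. In the proofs of Lemmas 1–4 and Theorem 4, we have $n\asymp\mu^{-4}$ and $m\sim\ell\asymp\mu^{-2}$. We use the local limit theorem for the binomial law and the standard bound

$$\Pr(S_t-S_0=z)\le C(1+t)^{-1/2}\exp\Big(-\frac{(z-pt)^2}{C(1+t)}\Big). \tag{6}$$

We also use Donsker's theorem for bridges: $(S_{\lfloor s\tau\rfloor}-ps\tau)/\ell$ converges to the Brownian bridge from $(0,u)$ to $(T,j+v)$.

### Proof of Lemma 1

Let $\pi(a)r_t(a)$ be the probability, in the phone loop, that frame $t$ has phone $a$ given $x_1,\dots,x_{t-1}$. Then $r_1=1$ and

$$\frac{F_t}{F_{t-1}}=1+\mu\sum_a\pi(a)(r_t(a)-1)h(a,x_t),\qquad r_{t+1}=p+q\,r_t\,(1+\mu h(\cdot,x_t))\frac{F_{t-1}}{F_t}.$$

If $\|r_t-1\|_\infty\le1$ and $\mu\le\frac12$, then $\|r_{t+1}-1\|_\infty\le q\|r_t-1\|_\infty+8\mu$. For small $\mu$, induction gives $\|r_t-1\|_\infty\le8\mu/p$.

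(a) Conditioning a block on the past changes only the law of its first phone, by the factor $r_t\in[\frac12,2]$.

(b) The variables $F_t/F_{t-1}-1$ are $O(\mu^2)$ and are martingale differences under $\mathbb P$. Hence $\mathbb EF_n^\beta\le(1+C\mu^4)^n=O(1)$.

(c) The recursion now reads $r_{t+1}-1=q(r_t-1+\mu h(\cdot,x_t))+O(\mu^2)$. Iterating it, and using $q^\Delta=o(\mu)$, gives

$$F_t/F_{t-1}-1=U_t+O(\mu^3).$$

The errors are martingale differences, so their sum has variance $O(n\mu^6)\to0$. Expanding the logarithm gives $\log F_n=U-\frac12\sum_t U_t^2+o(1)$ in probability.

The terms of $U_t$ are orthogonal and $\mathbb E\hat c(x_1,x_2)^2=c_2$, so $\mathbb E\sum_t U_t^2\to\theta T$ by (2). The $U_t$ are $\Delta$-dependent, so the variance of $\sum_t U_t^2$ is $O(n\Delta\mu^8)\to0$. □

### Proof of Lemma 2

(a) For $s\ge0$,

$$\mathbb E(1+s)^\Lambda=\sum_{k\ge0}s^k\sum_{1\le t_1<\dots<t_k\le n}\ \sum_{z_1,\dots,z_k}\Pr(S_{t_1}=z_1,\dots,S_{t_k}=z_k)^2 .$$

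The innermost sum is at most the largest of the probabilities involved. By (6), for unconditioned paths this is at most $C^k\prod_{i\le k}(1+t_i-t_{i-1})^{-1/2}$, where $t_0=0$. For bridges there is an additional factor $C\sqrt n\,(1+n-t_k)^{-1/2}$. When $s=O(n^{-1/2})$, comparison with a Dirichlet integral bounds the $k$-th term by $C^{k+1}/\sqrt{k!}$. This proves boundedness.

For the limit, take $s=e^\kappa-1\sim\ell/\tau$ and fix $k$. By the same bound, the tuples with a gap below $\delta\tau$ (including the gaps to $0$ and $n$) contribute $O(\sqrt\delta)$. Large values of $|z_i-pt_i|/\ell$ are negligible by tightness of the rescaled bridge. On the remaining tuples, the local limit theorem gives the probability as $\ell^{-k}(\sigma_k+o(1))$. The $k$-th term is therefore a Riemann sum tending to $\|\sigma_k\|_2^2$, and (S1) concludes.

(b) The bound on $\Lambda$ follows from (a). For unconditioned paths, a sojourn longer than $\Delta$ has probability at most $nq^\Delta$. Each of the two sums has mean $nq^2/(1-q^2)+O(1)$, and changing one step changes it by at most $\Delta^2$. By McDiarmid's inequality, these conditions fail with probability $o(1/n)$. Conditioning both paths on their endpoints multiplies probabilities by $O(n)$. □

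### Proof of Lemma 3

(a) A linear combination of the coordinates of $\Xi_\mu$ has the form $\xi_\mu(\varphi)+bU=\sum_tD_t$, where

$$D_t=\frac\mu\ell\sum_z\varphi\Big(\frac t\tau,\frac{z-pt}\ell\Big)h(w_z,x_t)+bU_t .$$

Given $w$, the $D_t$ are martingale differences. Given the acoustic vectors, the sum over $z$ has $O(\ell)$ independent, bounded, centered terms. Hence $\mathbb ED_t^4=O(\mu^4\ell^{-2}+\mu^8)=O(n^{-2})$. By orthogonality and $\kappa\tau/\ell=1$,

$$\sum_t\mathbb ED_t^2\to\|\varphi\|_2^2+b^2\theta T .$$

The variable $D_t$ depends only on $x_{t-\Delta},\dots,x_t$ and on the $w_z$ with $z=pt+O(\ell)$. The sequence is thus $O(\ell)$-dependent, and $\sum_t D_t^2$ has variance $O(\ell/n)\to0$.

Every subsequence therefore has a further subsequence along which, for almost every $w$, we have $\sum_t\mathbb E[D_t^4|w]\to0$ and $\sum_t D_t^2\to\|\varphi\|_2^2+b^2\theta T$ in conditional probability. These two conditions imply the martingale central limit theorem [14]. The conditional characteristic function of $\Xi_\mu$ thus converges in probability at every point, which proves (a).

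(b) The probability law proportional to $K_j(u,v)\cdot\mathbb P$ is that of $(w,x')$ in the following construction. Draw a bridge $S$ and, independently, $(w,x)$ from $\mathbb P$. Independently for each $t$, put $x'_t=x_t$ with probability $1-\mu$, and otherwise draw $x'_t$ from $(1+h(w_{S_t},\cdot))f$.

We compare $\Xi_\mu(w,x')$ with $\Xi_\mu(w,x)$, given a bridge $S$ satisfying the conditions of Lemma 2(b) that concern $S$ alone. Let *cell* $z$ consist of $w_z$ and the pairs $(x_t,x'_t)$ with $S_t=z$. The cells are independent.

Each difference $h(w_z,x'_t)-h(w_z,x_t)$ has second moment at most $4\mu$. If $z\ne S_t$, it is a function of cells $z$ and $S_t$. It has mean zero given either cell, because $x'_t$ has law $f$ once $w_{S_t}$ is averaged out. Terms attached to different unordered pairs of cells are therefore orthogonal, and each pair carries at most $2\Delta$ terms. Their total contribution to the change of $\xi_\mu(\varphi)$ has second moment

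$$O\big((\mu/\ell)^2\cdot\tau\ell\cdot\Delta\mu\big)=O(\Delta\mu)\to0 .$$

The terms with $z=S_t$ contribute a variance $O((\mu/\ell)^2n\Delta)\to0$. Each of these differences has mean $\mu c_1$, and $\mu^2c_1/\ell=1/\tau$. Their contribution thus has mean $\tau^{-1}\sum_t\varphi(t/\tau,(S_t-pt)/\ell)$.

The changes of the $U_t$ have second moments $O(\mu^5)$ and are $2\Delta$-dependent. Their sum has variance $O(n\Delta\mu^5)\to0$. Also $\mathbb E\hat c(x'_s,x'_t)=\mu^2c_2\mathbf 1_{S_s=S_t}$ for $s\neq t$. By Lemma 2(b) and (2), the mean change of $U$ tends to $\theta T$.

Since $S$ is independent of $(w,x)$, part (a) shows that $\Xi_\mu(w,x')$ converges in law to

$$\Xi+\Big(\int_0^T\varphi_1(s,B_s)ds,\ \dots,\ \int_0^T\varphi_r(s,B_s)ds,\ \theta T\Big),$$

with $B$ an independent Brownian bridge. By (S1) and comparison of Laplace transforms, this is the law of $\Xi$ under the density $\mathcal K_j(u,v)/g_T(j+v-u)$. Finally, $\mathbb EK_j(u,v)\to g_T(j+v-u)$ by the local limit theorem. □

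### Proof of Lemma 4

Let $b$ be the binomial probability of the displacement in (5), which we may assume positive. Averaging over the acoustic vectors gives

$$\mathbb E[K_j(u,v)^2\mid w]=m^2b^2\,\mathbb E_{S,S'}V,\qquad V=\prod_{t=1}^n(1+\mu^2e_t),\qquad e_t=c(w_{S_t},w_{S'_t}), \tag{7}$$

where $S,S'$ are independent bridges. We have $|e_t|\le1$, and $c$ is centered under $\pi$ in each argument.

(a) We first show that $\mathbb EV^4=O(1)$ for two unconditioned paths of length at most $n$ from a common state. Let $D_z$ be the total number of frames that they spend in $z$, and call $z$ *heavy* if $\mu^2D_z>1$.

In $\sum_te_t$, the frames with $S_t=S'_t$ contribute at most $\Lambda$. Those touching a heavy state contribute at most $\sum_{z\text{ heavy}}D_z$. The rest is a centered function of the other phones, and changes by at most $2D_z$ when $w_z$ is changed. With $\omega(s)=\min(s,s^2)$, the exponential form of McDiarmid's inequality gives

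$$\mathbb E_wV^4\le\mathbb E_we^{4\mu^2\sum_te_t}\le\exp\Big(4\mu^2\Lambda+8\sum_z\omega(\mu^2D_z)\Big).$$

At most $n+1$ states can be reached. The $D_z$ are dominated by independent copies of a sum $D$ of two geometric variables, and

$$\mathbb Ee^{16\omega(\mu^2D)}\le1+16\mu^4\,\mathbb E\big[D^2e^{16\mu^2D}\big]=1+O(\mu^4).$$

The Cauchy–Schwarz inequality and Lemma 2(a) now give $\mathbb EV^4=O(1)$.

For bridges, write $V=V_1V_2$, splitting the frames into two halves. By (6), either half of a bridge has density at most $C/(b\sqrt n)$ with respect to an unconditioned path, the second half being read backwards from its endpoint. Hence

$$\mathbb EV^2\le(\mathbb EV_1^4\,\mathbb EV_2^4)^{1/2}\le C/(b^2n). \tag{8}$$

By (7) and Jensen's inequality, the norm in (a) is at most $m^2b^2(\mathbb EV^2)^{1/2}\le Cb\sqrt n$. By (6), this is at most $Ce^{-j^2/C}$.

(b) Condition on typical bridges, and put $a_0=\lim n\mu^4c_2>0$. We have

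$$\log V=\mu^2\sum_{S_t=S'_t}e_t+\mu^2\sum_{S_t\ne S'_t}e_t-\frac{\mu^4}2\sum_te_t^2+O(n\mu^6).$$

Each $e_t$ shares a state with at most $4\Delta$ others. The first term has mean $\kappa\Lambda$ and variance $O(\mu^4\Lambda\Delta)\to0$. The third term has mean tending to $-a_0/2$ and variance $O(\mu^8n\Delta)\to0$.

In the second term, $\mathbb Ee_se_t$ equals $c_2$ if $\{S_s,S'_s\}=\{S_t,S'_t\}$, and equals zero otherwise. Since the paths are nondecreasing, these two pairs coincide only if both paths stay put between $s$ and $t$. By Lemma 2(b) and (2), the variance of this term tends to $a_0+2\theta T$; the excluded frames account for only $O(\Lambda\Delta)=o(n)$ pairs.

We use the following case of [9]. A sum of at most $n$ centered variables bounded by $\delta$, with a dependency graph of degree at most $D$ and a variance tending to a positive limit, is asymptotically normal if $nD^2\delta^3\to0$. Here $nD^2\delta^3=O(\Delta^2\mu^2)$. Thus, along every sequence of typical bridges,

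$$\log V-\kappa\Lambda\ \Longrightarrow\ \mathcal N(-a_0/2,\ a_0+2\theta T).$$

In particular, this difference is asymptotically independent of $\kappa\Lambda$, and the exponential of its limit has mean $e^{\theta T}$. Both $V$ and $e^{\kappa\Lambda}$ are bounded in $L^2$, by (8) and Lemma 2(a). Passing to subsequences along which $\kappa\Lambda$ converges in law gives $\mathbb EV-e^{\theta T}\mathbb Ee^{\kappa\Lambda}\to0$. We conclude by (7), Lemma 2(a) and $mb\to g_T(j+v-u)$. □

### Proof of Theorem 4

Fix $\delta>0$. Since $\mathcal K_j$ is a square-integrable $\mathcal H$-valued function of $(\xi,G)$, there are test functions $\varphi_1,\dots,\varphi_r$ and a finite sum $\Phi=\sum_i\Phi_i\psi_i$, with $\Phi_i$ bounded continuous and $\psi_i\in\mathcal H$, such that $\mathbb E\|\mathcal K_j-\Phi(\Xi)\|^2\le\delta^2$. Consider

$$\mathbb E\|K_j-\Phi(\Xi_\mu)\|^2=\mathbb E\|K_j\|^2-2\,\mathbb E\langle K_j,\Phi(\Xi_\mu)\rangle+\mathbb E\|\Phi(\Xi_\mu)\|^2 .$$

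The three terms converge to their continuum counterparts by Lemmas 4(b), 3(b) and 3(a), respectively. Lemma 4(a) provides the domination in $(u,v)$. The limit is therefore at most $\delta^2$.

If $\Psi$ is bounded and 1-Lipschitz, Lemmas 1(c) and 3(a) now give

$$\limsup\ \mathbb E\,\Big|\mathbb E[\Psi(K_j,\log F_n)\mid w]-\mathbb E\Psi(\mathcal K_j,G)\Big|\le2\delta .$$

Let $\delta\to0$. A bounded continuous function is a monotone limit of bounded Lipschitz functions, both from above and from below, which gives the general case. □

### Proof of Lemma 5

In this proof, constants do not depend on $T\ge2$. By Chapman–Kolmogorov, $W_T(u,v)$ is an average of products of $T$ independent copies of $W_1(0,0)$. Jensen's inequality and (S3) give $\mathbb EW_T(u,v)^{\pm2}\le C^T$.

Let $u,v,v'\in[0,1]$ and put $Y(v)=\int\mathcal Z_{T-1}(u,z)g_1(v-z)\,dz$. Given the noise up to time $T-1$, the ratio $\mathcal Z_T(u,v)/Y(v)$ is an average of variables distributed as $W_1(0,0)$. Each of its positive and negative moments is thus bounded uniformly in $T$.

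Let $\langle\cdot\rangle$ denote the average in $z$ with density $\mathcal Z_{T-1}(u,z)g_1(v'-z)/Y(v')$. Since $g_1(v-z)\le g_1(v'-z)e^{|z-v'|}$, Jensen's inequality gives, for $1\le r\le\sqrt T$,

$$\mathbb E\big(Y(v)/Y(v')\big)^r\le\Big(\mathbb E\big\langle e^{\sqrt T|z-v'|}\big\rangle\Big)^{r/\sqrt T}.$$

The variable $Y(v')/g_T(v'-u)$ is an average of values of $W_{T-1}$, so $\mathbb EY(v')^{-2}\le C^T$. By Cauchy–Schwarz,

$$\mathbb E\big\langle e^{\sqrt T|z-v'|}\big\rangle\le C^T\int g_1(z)e^{\sqrt T|z|}dz\le e^{C'T}.$$

Every fixed moment of $W_T(u,v)/W_T(u,v')$ is therefore $e^{O(\sqrt T)}$. By (S2), the same holds when $u$ is moved. Put $R=W_T/W_T(0,0)$. It follows that all positive moments of $\|R\|_{\mathcal H}$ and of $\iint R^{-1}$ are at most $e^{o(T)}$.

We have $\|W_T\|=W_T(0,0)\|R\|$, and Markov's inequality gives $W_T(0,0)\le200\,\Gamma(W_T)\iint R^{-1}$. By Hölder's inequality, for every $s>1$,

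$$\mathbb E\|W_T\|^\alpha\le e^{o(T)}\big(\mathbb EW_T(0,0)^{\alpha s}\big)^{1/s},\qquad 
\mathbb EW_T(0,0)^{\alpha/s}\le e^{o(T)}\big(\mathbb E\Gamma(W_T)^\alpha\big)^{1/s}.$$

Apply (S4) and let $s\downarrow1$. □

### Proof of Theorem 3

Fix an integer $T\ge2$. Put $k=\lfloor T_n/T\rfloor$, $t_i=\lfloor in/k\rfloor$ and $n_i=t_i-t_{i-1}$, so that $n_i/\tau\to T$ uniformly in $i$. At time $t_i$, partition the states into the windows

$$I_i(j)=\lfloor pt_i\rfloor+jm+\{0,\dots,m-1\},\qquad j\in\mathbb Z.$$

For a sequence $j_0=0,j_1,\dots,j_k$, let $K^{(i)}$ be the kernel (5) of block $i$ from $I_{i-1}(j_{i-1})$ to $I_i(j_i)$, and let $F^{(i)}$ be the filler score of that block. Up to a shift of $w$, Theorem 4 applies to this pair with $j=j_i-j_{i-1}$. The convergence is uniform in $i$, since that theorem holds for every admissible choice of the length and of $z^*$. Given $w$, the blocks are independent.

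Let $\zeta(u)$ be the forward score of all $n$ frames from state $\lfloor mu\rfloor$. Each pair $(\zeta(u),F_n)$ has the law of $(Z_n,F_n)$. Treating kernels as integral operators, we get

$$\mathbb E[Z_n^\alpha F_n^\beta]=\mathbb E\Big[F_n^\beta\int_0^1\zeta(u)^\alpha du\Big],\qquad\zeta=\sum_{j_1,\dots,j_k}K^{(1)}\cdots K^{(k)}\mathbf 1. \tag{9}$$

The sum may be restricted to sequences of windows visited by some state path. We write $\nu=\frac\theta2(\alpha+\beta)(\alpha+\beta-1)$, so that $\mathbb Ee^{(\alpha+\beta)G}=e^{\nu T}$.

*Upper bound.* Put $\gamma=\max(\alpha,1)$ and $H_i=\mathbb E[\|K^{(i)}\|^\alpha(F^{(i)})^\beta\mid w]$. We have $\int\zeta^\alpha\le\|\zeta\|_2^\alpha$ and $\|\zeta\|_2\le\sum\prod_i\|K^{(i)}\|$. Use Lemma 1(a), together with subadditivity of $s^\alpha$ if $\alpha\le1$, or Minkowski's inequality if $\alpha>1$. This gives

$$\mathbb E[Z_n^\alpha F_n^\beta]^{1/\gamma}\le2^{|\beta|k}\sum_{j_1,\dots,j_k}\Big(\mathbb E\prod_iH_i\Big)^{1/\gamma}. \tag{10}$$

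Call block $i$ *regular* if $|j_i-j_{i-1}|m\le pn_i/2$. In an irregular block, the displacement has probability at most $e^{-n_i/C}$, the emission weights are at most $(1+\mu)^{n_i}$, and $(F^{(i)})^\beta\le e^{C\mu^2n_i}$. Hence $H_i\le e^{-n_i/C'}$ for every $w$. Only $O(n_i)$ increments $j_i-j_{i-1}$ give a nonzero kernel.

Let a state path pass through the states $z_i\in I_i(j_i)$. Then $H_i$ depends only on the phones in $[z_{i-1}-m,z_i+m]$, and $z_i-z_{i-1}>2m$ for a regular block when $\mu$ is small. Two regular blocks separated by a third thus use disjoint phones. Number the regular blocks consecutively, and apply Cauchy–Schwarz to the odd and even ones:

$$\mathbb E\prod_{i\text{ regular}}H_i\le\prod_{i\text{ regular}}\|H_i\|_{L^2}.$$

This norm depends on the sequence only through $j=j_i-j_{i-1}$, and we denote it by $\|H_{i,j}\|_{L^2}$. The sum in (10) is therefore at most

$$\prod_{i=1}^k\Big(o(1)+\sum_j\|H_{i,j}\|_{L^2}^{1/\gamma}\Big). \tag{11}$$

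For fixed $1\le s<2/\alpha$, Hölder's inequality and Lemma 1(b) give

$$\mathbb E\big[(\|K^{(i)}\|^\alpha(F^{(i)})^\beta)^s\mid w\big]\le C\,\mathbb E\big[\|K^{(i)}\|^2\mid w\big]^{\alpha s/2}.$$

By Lemma 4(a), the $L^2$ norm of the right side is at most $Ce^{-j^2/C}$. With $s>1$, this shows that truncating $\|K^{(i)}\|^\alpha(F^{(i)})^\beta$ at a level $R$ changes $H_{i,j}$ by $O(R^{1-s})$ in $L^2$. Theorem 4 and (S2) then give

$$\|H_{i,j}\|_{L^2}\to e^{\nu T}\,\mathbb E\|\mathcal Z_T(\cdot,j+\cdot)\|^\alpha\le e^{\nu T}\,\mathbb E\|W_T\|^\alpha\max_{|z-j|\le1}g_T(z)^\alpha .$$

With $s=1$, the same estimate justifies dominated convergence in (11). Moreover, $\sum_j\max_{|z-j|\le1}g_T(z)^{\alpha/\gamma}=O(\sqrt T)$. Hence

$$\limsup\frac1{T_n}\log\mathbb E[Z_n^\alpha F_n^\beta]\le\nu+\frac{\log\mathbb E\|W_T\|^\alpha+O(\log T)}T ,$$

where the implied constant depends only on $\alpha$ and $\beta$. Let $T\to\infty$ and apply Lemma 5.

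*Lower bound.* Keep only the term $j_1=\dots=j_k=0$ in (9). A nonnegative kernel $K$ is at least $\Gamma(K)$ outside a set of measure $0.01$. So, for a set of $u$ of measure at least $0.9$, we have $K(u,v)\ge\Gamma(K)$ for a set of $v$ of measure at least $0.9$.

Consequently, if a function $\psi\ge0$ is at least $s$ on a set of measure $0.9$, then $K\psi\ge0.8\,s\,\Gamma(K)$ on a set of measure $0.9$. By induction, (9) and Lemma 1(a),

$$\mathbb E[Z_n^\alpha F_n^\beta]\ge0.9\,\big(0.8^\alpha2^{-|\beta|}\big)^k\,\mathbb E\prod_iH'_i,\qquad H'_i=\mathbb E\big[\Gamma(K^{(i)})^\alpha(F^{(i)})^\beta\mid w\big].$$

The functional $\Gamma$ is lower semicontinuous on $\mathcal H$, because $K\mapsto\mathrm{Leb}\{K>s\}$ is. A nonnegative lower semicontinuous function is an increasing limit of bounded continuous ones. Also $\Gamma(\mathcal K_0)\ge e^Gg_T(1)\Gamma(W_T)$. By Theorem 4, for small $\mu$ each of the events

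$$H'_i\ge\tfrac12\,e^{\nu T}g_T(1)^\alpha\,\mathbb E\Gamma(W_T)^\alpha$$

fails with probability less than $\frac13(\frac23)^2$. Event $i$ is independent of the family of events $i'$ with $|i-i'|>1$, since they use disjoint phones. By the Lovász local lemma, all $k$ events hold with probability at least $(2/3)^k$. Hence

$$\liminf\frac1{T_n}\log\mathbb E[Z_n^\alpha F_n^\beta]\ge\nu+\frac{\log\mathbb E\Gamma(W_T)^\alpha-O(\log T)}T,$$

again with a constant depending only on $\alpha$ and $\beta$. Lemma 5 concludes. □

### Proof of Theorem 1 and Corollary 1

We use the local form of the Gärtner–Ellis theorem. Suppose that $T_n^{-1}\log\mathbb Ee^{sV}\to\psi(s)$ on an open interval, with $\psi$ smooth and strictly convex, and let $y=\psi'(s)$. If $s>0$, then $\Pr(V\ge yT_n)$ has exponent $sy-\psi(s)$. If $s<0$, the same holds for $\Pr(V<yT_n)$. One inequality is Chernoff's bound. The other follows by tilting at a parameter $s'$ slightly beyond $s$, under which $V/T_n\to\psi'(s')$ in probability.

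For (a), take $V=\log(Z_n/F_n)$. Then

$$\mathbb E_0e^{\alpha V}=\mathbb E_1e^{(\alpha-1)V}=\mathbb E[Z_n^\alpha F_n^{1-\alpha}],$$

whose growth rate is $\lambda(\alpha)$ by Theorem 3. Solving $y=\lambda'(\alpha)$ gives (3).

For (b), take $V=\log Z_n-\theta T_n/2$. Theorem 3 with $\beta=1$ gives the rate $\lambda(\alpha)+\theta\alpha^2/2$ for $\mathbb E_0e^{\alpha V}$. With $\beta=0$, it gives the rate $\lambda(\alpha)+\theta(1-\alpha)^2/2$ for $\mathbb E_1e^{(\alpha-1)V}$. Both derivatives take the value $y$ inside $(0,1)$, which proves (b).

Finally, the mutual information is $\mathbb E_1\log(Z_n/F_n)$. This is the derivative at $\alpha=1$ of the convex function $\log\mathbb E_0(Z_n/F_n)^\alpha$. Derivatives of convex functions converge wherever the limit is differentiable, and $\lambda'(1)=\frac1{12}$. □

### Proof of Theorem 2

Extend the keyword with independent phones of law $\pi$, so that $Z_n$ is defined for every $n$. The assumptions imply $\log L=o(\log N)$.

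(a), (b) Take $\vartheta=0$ in case (a) and $\vartheta=\theta$ in case (b). Choose $\delta>0$ and $y<\frac1{12}$ such that $12(1-\delta)\rho A_\vartheta(y)>1$. Put $n=\lfloor(1-\delta)L/p\rfloor$, so that $T_n\sim12(1-\delta)\rho\log N$. Apply the corresponding detector of Theorem 1 to every window of $n$ frames, and accept if some window is accepted.

Without the keyword, the utterance is an initial part of an infinite output of the phone loop, in which each window has law $\mathbb P_0$. It has at most $2N/p$ frames with probability tending to one. The union bound shows that the false alarm probability tends to zero.

With the keyword, the $n$ frames following its first frame can be coupled with a sample of $\mathbb P_1$ so that they agree unless $S_n\ge L$. This event has vanishing probability, and $M_\vartheta(y)>0$. The miss probability therefore tends to zero, uniformly in the position.

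(c) Cut the phone string into $J=\lfloor N/L\rfloor=N^{1-o(1)}$ groups of $L$ phones and a remainder. Place the keyword in a uniformly chosen group, and reveal the boundaries of the groups to the detector. It suffices to show that the two hypotheses are then at total variation distance $o(1)$.

Given $w$, the acoustic segments of the groups are independent. Each has law $Q=\mathbb E_wQ_w$, except for the keyword segment, which has law $Q_w$. At a segment $(x_0,\dots,x_D)$, the density of $Q_w$ with respect to $f^{\otimes(D+1)}$ is

$$\phi_w=(1+\mu h(w_0,x_0))\,p\,Z(0,0;D,L-1)\le2Z_D .$$

Let $\phi=\mathbb E_w\phi_w$ and $R=\phi_w/\phi$. Choose $\delta>0$ with $(1+\delta)^2\rho<1$, and put $n=\lceil(1+\delta)L/p\rceil$ and $s=(1+\delta)T_n/12$. For the keyword segment, each of the following events has vanishing probability.

- The event $D>n$, by the law of large numbers.
- The event that $D\le n$ and $\phi\le F_D/n^2$. The segment has marginal density $\phi$, and $F_D$ integrates to one, so each value of $D$ contributes at most $n^{-2}$.
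- The event that $D\le n$ and $Z_D/F_D>e^s$. Since $Z_t/F_t$ is a $\mathbb P_0$-martingale, for $\alpha\in(1,2)$ each value of $D$ contributes at most
$$2\,\mathbb P_1(Z_D/F_D>e^s)\le2e^{-(\alpha-1)s}\,\mathbb E_0(Z_n/F_n)^\alpha .$$
For $\alpha$ close to one, Theorem 3 bounds this by $e^{-T_n/C}$, while $\log n=o(T_n)$.

Hence, with probability $1-o(1)$, the keyword segment satisfies

$$R\le R_0:=2n^2e^s=N^{(1+\delta)^2\rho+o(1)}.$$

The likelihood ratio of the two hypotheses is $J^{-1}\sum_iR_i$, where $R_i$ is the value of $R$ on segment $i$. Without the keyword, the $R_i$ are independent given $w$ and have mean one. Replacing $R_i$ by $R_i\mathbf 1_{R_i\le R_0}$ changes both their average and its conditional mean by $o(1)$ in $L^1$, because the mass removed is the probability that $R>R_0$ on the keyword segment. The truncated average has conditional variance at most $R_0/J\to0$. The likelihood ratio thus tends to one in $L^1$, which proves (c). □
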